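# Locating cyclically fixed vectors with few queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many function evaluations are needed to enclose an exact solution of a cyclic system $x_{i+1}\in\varphi_i(x_i)$ in a box of side $\epsilon\le 1/4$. Here $\varphi_1,\dots,\varphi_m$ are interval-valued maps of the unit interval with closed graphs, and an evaluation returns a fixed element of $\varphi_i(t)$. Király and Pap introduced this problem to compute equilibria of service-providing markets, and solved it with $O(m^2\log(1/\epsilon))$ evaluations.

We show that the randomized query complexity is $\Theta(m\log(m/\epsilon))$. For deterministic algorithms we prove the upper bound $O(m\log m\log(m/\epsilon))$ and, for large $m$, the lower bound $\Omega(m\log m\log(1/\epsilon)/(\log\log m)^2)$. Thus for $\epsilon\le 1/m$ randomization saves a factor of $(\log m)^{1-o(1)}$. We also consider systems with an arbitrary dependency digraph. There a set of coordinates can always be enclosed using finitely many evaluations if and only if each of them lies on every directed cycle from which it can be reached.

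## 1 Introduction

The problem studied here comes from the work of Király and Pap [9] on linear service-providing markets. They proved that equilibria at fixed prices are PPAD-complete to find. They also gave a polynomial algorithm for fixed-ratio safe markets in which each strong component of the provider–customer digraph is a simple cycle. Its main ingredient is a fixed-point result: if each variable depends only on its predecessor in a cycle, then finitely many evaluations suffice to find an arbitrarily small box containing an *exact* fixed point. No monotonicity, contraction or modulus of continuity is assumed. For general maps of the square, such a guarantee is impossible [2, 12].

Their algorithm performs $m$ binary searches, and each comparison requires a tour of the cycle. In a ring of $m$ agents, every agent may therefore have to compute about $m\log(1/\epsilon)$ best responses. We ask how much of this work is necessary. Does an agent have to answer more questions merely because the ring is longer?

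We show that the work per agent does grow, but only logarithmically. With randomization, the length of the ring contributes an additive term of order $\log m$. Without randomization, and for $\epsilon\le1/m$, it contributes a multiplicative factor $(\log m)^{1-o(1)}$. We also determine how far beyond cycles exact fixed points can be located.

### 1.1 Description of the model

Let $m\ge2$ and $0<\epsilon\le1/4$. The elements of $[m]=\{1,\dots,m\}$ are called *levels* and are taken modulo $m$. A *cyclic system* consists of maps $\varphi_1,\dots,\varphi_m$ with closed graphs, each assigning a non-empty subinterval of $[0,1]$ to every $t\in[0,1]$. A vector $x\in[0,1]^m$ is *cyclically fixed* if $x_{i+1}\in\varphi_i(x_i)$ for all $i$.

The oracle is given by functions $f_i$ with $f_i(t)\in\varphi_i(t)$, which need not be continuous. A *query* at the point $t$ of level $i$ returns its *image* $f_i(t)$, a point of level $i+1$. The functions $f_i$ are fixed before the algorithm starts. This assumption matters only for randomized algorithms, and it is automatic for single-valued maps. As in [9], real numbers are handled exactly.

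To *locate* a cyclically fixed vector means to output closed intervals $I_1,\dots,I_m$ of length at most $\epsilon$ whose product contains one.

More generally, let $D=(V,A)$ be a digraph, possibly with loops. A *system on $D$* has a variable $x_v\in[0,1]$ and a map $\varphi_v$ for each $v\in V$. The arguments of $\varphi_v$ are the variables of the in-neighbours of $v$, its values are non-empty subintervals of $[0,1]$, and its graph is closed. A *fixed point* is a vector with $x_v\in\varphi_v(x)$ for all $v$; one exists by Kakutani's theorem [8]. To *locate* a set $U\subseteq V$ means to output intervals $I_u$ ($u\in U$) of length at most $\epsilon$ such that some fixed point has $x_u\in I_u$ for all $u\in U$.

### 1.2 Relation to previous work

#### 1.2.1 Service-providing markets

Consider a safe market in the sense of [9] in which agent $i$ provides service $i$ and buys service $i+1$. Let $\varphi_i(t)$ be the set of amounts that agent $i$ may buy in an optimal strategy when required to provide $t$ units. After scaling, these maps form a cyclic system, and its cyclically fixed vectors are the amounts traded in equilibria. A query corresponds to solving the linear program of one agent.

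Theorem 1.6 of [9] locates a cyclically fixed vector in $O(m^2\log(1/\epsilon))$ steps. Corollary 5.4 there finds one exactly in $O(m^2M^2)$ steps if the graphs are polyhedral of bit size $M$. We know of no later improvement. Our basic operation, which clamps the maps to the current box and follows a point once around the cycle, is taken from that paper.

#### 1.2.2 Fixed points in the oracle model

Much of the work on query complexity concerns points that are *almost fixed*. Examples are the lower bounds of Hirsch, Papadimitriou and Vavasis [5] and the algorithms of Hollender, Lawrence and Segal-Halevi [7] under monotonicity assumptions. Such points may be far from every fixed point; see Etessami and Yannakakis [4] for this distinction.

In the plane, getting close to a true fixed point is impossible in general (see Sikorski [12]). Chen, Li and Yannakakis [2] showed that no bounded expected number of queries suffices even for $\ell_\infty$-nonexpansive maps of the square.

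#### 1.2.3 Selection and ring algorithms

The analysis of our randomized algorithm resembles those of Hoare's selection algorithm [6] and of the Chang–Roberts election algorithm [1]. The deterministic algorithm uses the merge-and-reduce pattern of Munro and Paterson [10], with two representatives per block as in Raman and Ramnath [11]. The deterministic adversary was inspired by the nested construction of Cormode and Veselý [3] for quantile summaries. These results concern a single linear order, whereas in our problem each map can reorder the points arbitrarily.

### 1.3 Summary of the results

In Section 2 we describe an operation that shrinks a box while keeping a cyclically fixed vector inside it. In Section 3 we apply this operation at random points.

**Theorem 1.1.** *There is a randomized algorithm that always locates a cyclically fixed vector and queries each map $O(\log(m/\epsilon))$ times in expectation.*

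A deterministic algorithm is given in Section 4.

**Theorem 1.2.** *A cyclically fixed vector can be located deterministically with $O(\log m\,\log(m/\epsilon))$ queries to each map.*

In Section 5 we prove that Theorem 1.1 is optimal in both parameters. In particular, linearly many queries are not enough even for $\epsilon=1/4$.

**Theorem 1.3.** *An algorithm that locates a cyclically fixed vector with probability at least $2/3$ on every cyclic system makes $\Omega(m\log(m/\epsilon))$ queries in expectation on some system. This remains true if all maps are promised to be monotone.*

Section 6 shows that the bound of Theorem 1.1 cannot be attained deterministically.

**Theorem 1.4.** *For sufficiently large $m$, every deterministic algorithm that locates a cyclically fixed vector makes*
$$\Omega\Big(\frac{m\log m}{(\log\log m)^2}\,\log\frac1\epsilon\Big)$$
*queries in the worst case.*

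For $\epsilon\le1/m$, the bounds of Theorems 1.2 and 1.4 differ by a factor of $O((\log\log m)^2)$. Finally, Section 7 deals with arbitrary digraphs.

**Theorem 1.5.** *Let $D=(V,A)$ be a digraph and let $U\subseteq V$.*

*(i) Suppose that each $u\in U$ lies on every directed cycle from which it can be reached. Then $U$ can be located without error using $O(\log(|V|/\epsilon))$ expected queries per map, and deterministically using $O(\log(2|V|)\log(|V|/\epsilon))$ queries per map.*

*(ii) Otherwise there is no algorithm that, on every system on $D$, stops with probability $1$ and locates $U$ with probability at least $2/3$. This holds even for $\epsilon=1/4$.*

## 2 Cutting the box

Our algorithms maintain a box $I_1\times\dots\times I_m$, where $I_i=[a_i,b_i]$, starting from $[0,1]^m$. For $t\in I_i$, let $g_i(t)$ be the point of $I_{i+1}$ nearest to $f_i(t)$. These *clamped maps* depend on the current box.

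**Definition.** The *itinerary* of $t\in I_i$ is the sequence $t_0,\dots,t_m$ given by $t_0=t$ and $t_{k+1}=g_{i+k}(t_k)$. To *cut* at $t$ means to replace $I_i$ by $[t,b_i]$ if $t_m\ge t$, and by $[a_i,t]$ otherwise.

In [9] the levels are treated one after the other. We need to make cuts in an arbitrary order.

**Lemma 2.1.** *Every box obtained from $[0,1]^m$ by finitely many cuts contains a cyclically fixed vector.*

*Proof.* Suppose first that the functions $f_i$ are continuous. By the intermediate value theorem, every box contains a vector that is cyclically fixed for its clamped maps. Call a box *sound* if all such vectors are also cyclically fixed for $f_1,\dots,f_m$. The unit cube is sound, so it suffices to show that cuts preserve soundness.

Suppose that a cut at $t$ replaces $I_i$ by $I_i'$, and let $x$ be cyclically fixed for the new clamped maps. Let $y$ be the value of the old map $g_{i-1}$ at $x_{i-1}$. Then $x_i$ is the point of $I_i'$ nearest to $y$. If $y\notin I_i'$, then $x_i=t$, so $x_i,x_{i+1},\dots,x_{i-1},y$ is the old itinerary of $t$. But the last point of that itinerary belongs to $I_i'$ by the definition of a cut, a contradiction. Hence $y=x_i$, and $x$ is cyclically fixed for the old clamped maps too.

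In the general case we use Kakutani's interpolation argument. The given cuts depend on the values of the $f_i$ at finitely many points. Let $f_i^k$ be the piecewise linear interpolation of $f_i$ at these points and at the multiples of $1/k$. The same cuts yield the same box for $f_1^k,\dots,f_m^k$, so the box contains a vector $x^k$ that is cyclically fixed for these functions.

Each $x^k_{i+1}$ lies between two values of $f_i$ taken within distance $1/k$ of $x^k_i$. Pass to a subsequence along which these values converge and $x^k\to x$. By the closed graph property, $x_{i+1}$ lies between two elements of the interval $\varphi_i(x_i)$. Thus $x$ is cyclically fixed. □

A point of $I_i$ at which a cut has been made is a *wall*. The other points of $I_i$ are *free*. The free points of a level form an interval, which contains the interior of $I_i$ and can only shrink. A point $t\in I_i$ is *settled* if the points $t_0,\dots,t_{m-1}$ of its current itinerary have all been queried. We store all answers, so cutting at a settled point requires no query. From now on, we cut only at points that are free and settled.

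**Lemma 2.2.** *Every wall is settled. Moreover, a queried point of $I_i$ whose image is not free is settled.*

*Proof.* Consider a cut at a settled point $t$, and a settled point $s$ that remains in the box. The first $m$ points of the itinerary of $s$ visit each level once. After the cut they are either unchanged, or they follow the old itinerary of $s$ until they are clamped to $t$ and then follow the old itinerary of $t$. Thus $s$ remains settled, and the first statement follows by induction.

If $f_i(s)$ is not free, then $g_i(s)$ is a wall. This gives the second statement. □

**Definition.** Let $t$ be a free point of level $i$, and put $t_0=t$ and $t_{k+1}=f_{i+k}(t_k)$. The *trail* of $t$ is the longest initial segment $t_0,\dots,t_k$ with $k\le m-1$ that consists of free points.

**Lemma 2.3.** *We can cut at all points of a trail using at most two queries on each level that it visits, and no queries on other levels.*

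*Proof.* Find the trail by querying $t_0,\dots,t_k$. If $k<m-1$, then $t_k$ is settled by Lemma 2.2. If $k=m-1$, make $t_k$ settled by computing its itinerary, which takes at most one more query per level.

Now cut at $t_k,t_{k-1},\dots,t_0$, in this order. The points lie on different levels, so each is still free when its turn comes. Once $t_j$ is a wall, $t_{j-1}$ is settled by Lemma 2.2. □

We call this operation *resolving* $t$.

## 3 The randomized algorithm

Theorem 1.1 follows from the next proposition by marking the multiples of $\epsilon$ on every level.

**Proposition 3.1.** *Suppose that a total of $N\ge2$ points are marked on the $m$ levels. With $O(\log N)$ expected queries to each map, we can find a box that contains a cyclically fixed vector and in which no $I_i$ has a mark of level $i$ in its interior.*

*Proof.* As long as there is a free mark, choose one uniformly at random from the free marks of all levels, and resolve it. This stops after at most $N$ iterations, and the final box is correct by Lemma 2.1.

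Fix a level $\ell$, and let $S$ be the set of free marks whose trails visit $\ell$. The algorithm does not need to know $S$. Trails can only become shorter, so $S$ never gains elements. By Lemma 2.3, the map $\varphi_\ell$ is queried only in iterations that choose a member of $S$, and at most twice in each.

Condition on the past and on the event that the chosen mark is in $S$. The mark is then uniform in $S$. Order the members of $S$ by the points where their trails meet level $\ell$, breaking ties arbitrarily, and let $r$ be the rank of the chosen mark. Resolving it makes a cut at its point on level $\ell$. Afterwards all free points of that level lie strictly on one side of the cut. Whichever side this is, at most $\max\{r-1,|S|-r\}$ marks remain in $S$. The expectation of this number is at most $3|S|/4$.

Consequently, the probability that more than $k$ iterations choose from $S$ is at most $(3/4)^kN$. Summing $\min\{1,(3/4)^kN\}$ over $k\ge0$ gives $O(\log N)$. □

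**Corollary 3.2.** *Suppose that the $\varphi_i$ are continuous piecewise linear functions whose breakpoints are rationals with denominators at most $2^M$. Then an exact cyclically fixed vector can be found with $O(M+\log m)$ expected queries to each map.*

*Proof.* Mark all such rationals in $[0,1]$ on every level. In the resulting box, $\varphi_i$ is affine on $I_i$, so two more queries determine it there. It remains to solve a system of linear equations and inequalities. □

This applies to the rings of Section 1.2.1 if the agents break ties lexicographically. The response of an agent is then continuous and piecewise linear, and $M$ is polynomial in the size of the linear programs of individual agents.

**Remark.** The algorithm of Theorem 1.1 can be implemented in $O(Q\log Q)$ steps, where $Q$ is the number of queries. Here arithmetic operations, rounding and drawing a random integer count as one step.

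The only issue is to find the end of a settled itinerary. Keep a rooted forest with two copies, in layers $i$ and $i+m$, of every point of level $i$ that has been queried or returned. The parent of a queried point of $I_i$ is its image in the next layer, if there is a next layer. A point that falls outside $I_i$ is instead attached permanently to the nearest endpoint at that moment, in its own layer. The itinerary of $t\in I_i$ ends at the last node of layer $i+m$ on the path from the first copy of $t$ to its root. Every node changes its parent at most twice, so balanced search trees and dynamic trees [13] give the bound.

## 4 The deterministic algorithm

We cannot afford to follow the midpoints of all intervals around the cycle, so most of them have to be abandoned on the way. Suppose that, on some level, a point $q$ lies between a point $p$ and the midpoint. If $q$ ceases to be free, then either $p$ ceases to be free or the interval is halved. When this configuration occurs on many levels, we can abandon $p$ and follow only $q$.

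*Proof of Theorem 1.2.* Let $W=\sum_i|I_i|$. We describe a round that queries each map $O(\log m)$ times and reduces $W$ by at least one percent. After $O(\log(m/\epsilon))$ rounds we have $W\le\epsilon$, and Lemma 2.1 applies.

Put $\lfloor 2m|I_i|/W\rfloor$ *stations* on level $i$. Number them $1,\dots,n$ so that their levels $\ell(1),\dots,\ell(n)$ are non-decreasing. Note that $m\le n\le2m$. Let $\mu_s$ be the midpoint of $I_{\ell(s)}$ at the start of the round. Each station $a$ emits a *token*, also denoted by $a$. Its *position* at a station $s\ge a$ is
$$p(a,s)=f_{\ell(s)-1}\circ\dots\circ f_{\ell(a)}(\mu_a),$$
where the empty composition is the identity. We compute only some of these positions.

A *block* is a set $X=\{(k-1)2^h+1,\dots,k2^h\}$ with $k\ge1$ and $h\ge0$. Its *deadline* is $e(X)=k$ if $h=0$, and $e(X)=(k+1)2^h$ if $h\ge1$. A block is *proper* if $e(X)\le n$. For each proper block $X$ we choose a set $T(X)$ of at most two tokens, whose positions are known up to station $e(X)$.

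Let $T(\{a\})=\{a\}$. If $X$ has size $2^h\ge2$ and halves $X'$ and $X''$, compute the positions of the tokens in $T=T(X')\cup T(X'')$ up to station $e(X)$. The $2^{h-1}$ stations ending with $e(X)$ are the *test stations* of $X$. They all come after $e(X')$ and $e(X'')$.

A pair of tokens of $T$ *shields* at a test station $s$ if, for every $a\in T$, the closed segment between $p(a,s)$ and $\mu_s$ contains the position of a member of the pair. Such a pair exists at every test station: take a nearest token on each side of $\mu_s$, and complete the pair arbitrarily if necessary. There are at most six pairs, so one of them shields at $2^h/12$ or more test stations. Let $T(X)$ be this pair.

The round ends with two steps.

1. For every maximal proper block $X$ and every $a\in T(X)$, resolve $p(a,e(X))$ if it is still free.
2. While there is a queried free point whose image is not free, cut at it. By Lemma 2.2 this requires no queries.

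At the end of the round,
$$\text{the image of every queried free point is free.}\tag{1}$$

Let us count the queries. A block $X$ moves at most four tokens, and only between the stations $\min X$ and $e(X)$. For each block size, two consecutive stations belong to at most two such ranges. Hence choosing the sets $T(X)$ takes at most $8\log_2n$ queries per map. A maximal proper block of size $2^h$ lies among the last $2^{h+2}$ stations, so there are at most four of each size. By Lemma 2.3, Step 1 takes $O(\log n)$ queries per map.

Call a station $s$ *halved* if $\mu_s$ is not free at the end of the round.

**Claim 4.1.** *More than $n/25$ stations are halved.*

*Proof.* Suppose not. Then there is a station $a$ such that
$$\text{at most }(s-a+1)/25\text{ of the stations }a,\dots,s\text{ are halved}\quad(a\le s\le n).\tag{2}$$
Indeed, otherwise we could partition $[n]$ greedily, from left to right, into intervals in which the proportion of halved stations exceeds $1/25$.

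We show by induction that for every proper block $X$ containing $a$, some token of $T(X)$ has a free position at $e(X)$. Here "free" refers to the end of the round. For $X=\{a\}$ this follows from (2) with $s=a$.

Let $|X|=2^h\ge2$, and let $X'$ be the half containing $a$. Some $b\in T(X')$ has a free position at $e(X')$. By (1), its positions at all test stations of $X$ are free. Since $e(X)-a+1\le2^{h+1}$, property (2) shows that at most $2^{h+1}/25<2^h/12$ test stations are halved. Thus $T(X)$ shields at a station $s$ that is not halved. The position of some member of $T(X)$ lies between the free points $p(b,s)$ and $\mu_s$, so it is free. By (1), the position of this token at $e(X)$ is free as well.

For the maximal proper block containing $a$, this contradicts Step 1. □

A level with $k$ stations had length at least $kW/(2m)$. By the claim, the levels of the halved stations had total length at least $W/50$. Each of them loses at least half of its length, so $W$ decreases by at least $W/100$. □

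## 5 A lower bound for randomized algorithms

For $\theta\in(0,1)$, the *up-step* at $\theta$ has value $\{0\}$ to the left of $\theta$, value $[0,1]$ at $\theta$, and value $\{1\}$ to the right of $\theta$. In the *down-step*, $0$ and $1$ are exchanged. The oracle of either step returns $0$ at $\theta$.

*Proof of Theorem 1.3.* We give two distributions on monotone systems. The first forces $\Omega(m\log(1/\epsilon))$ expected queries. The second forces $\Omega(m\log m)$ when $m\ge2^{21}$. Together they imply the theorem.

Choose $N=\lceil1/\epsilon\rceil\ge4$ points of $(0,1)$ with pairwise distances greater than $\epsilon$. Draw $\theta_1,\dots,\theta_m$ from them independently and uniformly. Let $\varphi_i$ be the up-step at $\theta_i$ for $i<m$, and let $\varphi_m$ be the down-step at $\theta_m$. The only cyclically fixed vector is $\theta$: if some $x_i\ne\theta_i$, then all coordinates are $0$ or $1$, and $x_1=\dots=x_m=1-x_1$.

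Fix $i$, the coin tosses of the algorithm, and all $\theta_j$ with $j\ne i$. The runs with at most $q$ queries to $\varphi_i$ have at most $2^q$ outputs, and each output is correct for at most one $\theta_i$. For $q=\frac12\log_2N$, the probability of succeeding in such a run is at most $N^{-1/2}\le1/2$. Hence $\varphi_i$ is queried more than $q$ times with probability at least $1/6$. Summing over $i$ gives the first bound.

In the second distribution, the first half of the cycle encodes a secret word, and the word has to be rediscovered on every level of the second half. Let $k=\lfloor m/2\rfloor$ and $b=\lfloor\log_2k\rfloor\ge20$. Define
$$A_i=2\quad(i\le k),\qquad R_i=100bA_i,\quad A_{i+1}=A_i+R_i\quad(k\le i<m).$$
The *words* of level $i$ are the elements of $\{0,\dots,A_i-1\}^b$. Represent them by distinct points of $(0,1)$, in lexicographic order. On a level $i\le k$, put the words whose binary value is less than $i$ into $(0,1/4)$, and the others into $(3/4,1)$.

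We define maps $\sigma_i$ from the words of level $i$ to those of level $i+1$. For $i<k$, let $\sigma_i$ be the identity. For $k\le i<m$, let
$$\sigma_i(w)_s=w_s+\rho_i(w_1,\dots,w_{s-1})\qquad(s\in[b]),$$
where all entries of the tables $\rho_i$ are independent and uniform in $\{0,\dots,R_i-1\}$. Each $\sigma_i$ preserves both the order of two words and the first position in which they differ. For $i<m$, let $\varphi_i$ be the increasing piecewise linear homeomorphism of $[0,1]$ that interpolates $\sigma_i$.

Choose $J=J^1\in\{0,1\}^b$ uniformly and independently of the tables, and put $J^{i+1}=\sigma_i(J^i)$. Let $\varphi_m$ be the down-step at the point of $J^m$. The only cyclically fixed vector consists of the points of $J^1,\dots,J^m$. Any two binary words are more than $1/2$ apart on some level $i\le k$, so a correct output determines $J$.

**Claim 5.1.** *For $k\le i<m$, the probability that the algorithm succeeds with at most $q$ queries to $\varphi_i$ is at most $2(2q+1)/b+1/100$.*

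*Proof.* Fix the coin tosses and all $\sigma_j$ with $j\ne i$. For every $s$, the first $s$ bits of $J$ and the first $s$ letters of $J^i$ now determine each other. The word $Y=J^{i+1}$ determines all maps except $\varphi_i$.

We can generate $J$, $Y$ and $\rho_i$ as follows. Draw $J$ and an independent uniform table $\rho'$. Draw the letters $Y_s$ independently and uniformly from $\{J^i_s,\dots,J^i_s+R_i-1\}$. Obtain $\rho_i$ from $\rho'$ by overwriting, for each $s$, the entry at $(J^i_1,\dots,J^i_{s-1})$ with $Y_s-J^i_s$.

Consider a player who knows $\rho'$ and $Y$ and may *probe* words $w$ of level $i$. A probe reveals the bits of $J$ up to and including the first position where $J^i$ differs from $w$. If $w=J^i$, it reveals all bits. This is enough to compute $\sigma_i(w)$. A query to $\varphi_i$ can be answered from two values of $\sigma_i$, so the player can simulate the algorithm. At the end she probes the word indicated by its output. In the event of the claim, all $b$ bits are thus revealed by at most $2q+1$ probes.

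Now let $Y$ instead be uniform in $\{0,\dots,R_i-1\}^b$ and independent of $J$ and $\rho'$. The player stops if her simulation becomes inconsistent. This changes the probability of any event by at most $bA_i/R_i=1/100$.

In the new experiment, the unrevealed bits of $J$ are uniform and independent of everything the player has seen. Every newly revealed bit therefore ends the current probe with probability at least $1/2$. Thus $2q+1$ probes reveal at most $2(2q+1)$ bits in expectation, and the claim follows from Markov's inequality. □

For $q=b/20$, the bound of the claim is less than $1/3$. Hence each of the $m-k$ maps $\varphi_k,\dots,\varphi_{m-1}$ is queried at least $b/60$ times in expectation. □

## 6 A lower bound for deterministic algorithms

We first give a condition under which the answers received so far leave room for a system with a prescribed unique solution. Suppose that finitely many queries have been answered, and let $z$ be a vector such that no $z_i$ has been queried on level $i$. Define a digraph $H_z$ on the queried points. It has an arc from $t$ on level $i$ to $t'$ on level $i+1$ if $t'$ lies in the closed segment between $f_i(t)$ and $z_{i+1}$.

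**Lemma 6.1.** *If $H_z$ is acyclic, then the answers are consistent with continuous functions whose only cyclically fixed vector is $z$.*

*Proof.* Choose a small $\eta>0$. Let $\varphi_i$ equal $z_{i+1}$ outside the $\eta$-neighbourhoods of the queried points of level $i$. In the neighbourhood of a queried point $t$, let it go linearly from $z_{i+1}$ to the value $f_i(t)$ at $t$, and back. We may assume that these neighbourhoods are disjoint and avoid $z_i$, so $z$ is cyclically fixed.

Let $x$ be cyclically fixed. If some $x_i$ is outside all the neighbourhoods, then $x_{i+1}=z_{i+1}$, and hence $x=z$. Otherwise each $x_i$ is within $\eta$ of a queried point $t_i$. Then $t_{i+1}$ is within $\eta$ of the segment between $f_i(t_i)$ and $z_{i+1}$. Since there are finitely many queries, for small enough $\eta$ it belongs to that segment. So $t_1,\dots,t_m$ form a cycle of $H_z$, a contradiction. □

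*Proof of Theorem 1.4.* Let $n=\lfloor m/2\rfloor$, let $d$ be the largest integer with $d^{3d}\le n$, and let $\beta=d^3$. Then $d=\Theta(\log m/\log\log m)$, and we may assume that $d\ge2$. An *$h$-block* is a set $\{(k-1)\beta^h+1,\dots,k\beta^h\}$. For $i\in[m]$, let $\nu(i)$ be the largest $h\le d-1$ such that $\beta^h$ divides $i$.

We construct an adversary against an algorithm that never repeats a query. On each level $i$ it keeps a shrinking interval $L_i$, partitioned from left to right into intervals called *zones* $0,\dots,d-1$. Zone $h$ has a *centre* $c_{i,h}$ and a *radius* $r_{i,h}>0$, and it contains $(c_{i,h}-r_{i,h},c_{i,h}+r_{i,h})$. When a zone is created, its centre is its midpoint and its radius is half its length. Initially $L_i=[0,1]$ and the zones have equal lengths.

A query in zone $h$ of level $i$ receives the answer $c_{i+1,\max\{h,\nu(i)\}}$. A query outside $L_i$ receives the answer $c_{i+1,0}$. A query of level $i$ is *pending* as long as its point belongs to $L_i$.

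The adversary uses the following operations on a level $i$. Here $k$ denotes the number of pending queries on that level.

- *Reset.* Replace $L_i$ by a longest open subinterval of $(c_{i,0}-r_{i,0},c_{i,0}+r_{i,0})$ without queried points, and divide it into $d$ equal zones. The new radii are at least $r_{i,0}/(d(k+1))$.
- *Renewal above $h$.* If $h=d-1$, do nothing. Otherwise write $c=c_{i,h}$ and $r=r_{i,h}$, and take a longest open subinterval $G$ of $(c+(1-1/d)r,\,c+r)$ without queried points. Delete from $L_i$ everything to the right of $G$. Remove $G$ from zone $h$, and divide it equally into new zones $h+1,\dots,d-1$. Zone $h$ keeps its centre, and its radius becomes $(1-1/d)r$. The new radii are at least $r/(2d^2(k+1))$.
- *Renewal below $h$.* This is the mirror image, creating new zones $0,\dots,h-1$.

After every $n-1$ queries the adversary performs a *flush*. Every $d$-th flush is *total*, which means that all levels are reset. One more total flush is performed when the algorithm stops. In the other flushes, the levels $n+1,\dots,m$ are reset, and the following step is repeated, starting from $j=n$, until $j=0$.

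- If every zone of level $j$ contains a pending query, reset level $j$ and decrease $j$ by one.
- Otherwise choose a zone $h$ of level $j$ without a pending query. Let $p$ and $q$ be the first elements of the $h$-block and the $(h+1)$-block containing $j$, so that $q\le p\le j$. On the levels $p,\dots,j$, renew both above and below $h$; these levels are said to be *sacrificed*. On the levels $q,\dots,p-1$, renew above $h$. Continue with $j=q-1$.

**Claim 6.2.** *Between flushes, the answer to a pending query in zone $h$ of level $i$ is the current centre $c_{i+1,\max\{h,\nu(i)\}}$. In particular, it belongs to $L_{i+1}$.*

*Proof.* We check that flushes preserve this property. Newly created zones contain no queried points, so only the second kind of step needs attention. After such a step, level $j$ has no pending query.

For $p\le i<j$, only queries of zone $h$ remain pending. The levels $i$ and $i+1$ are in the same $h$-block, so $\nu(i)<h$. The answer is therefore $c_{i+1,h}$, which has been retained.

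For $q\le i<p$, the remaining queries lie in zones $0,\dots,h$, and $\nu(i)\le h$. Their answers are centres of zones $0,\dots,h$ of level $i+1$, and all of these are retained if $i+1<p$. If $i+1=p$, then $\nu(i)=h$, so all the answers equal the retained centre $c_{p,h}$. □

Every finite sequence of answers is consistent with some continuous system. Hence we may assume that the algorithm stops against the adversary.

**Claim 6.3.** *If the algorithm is correct, then $|L_i|\le\epsilon$ for all $i$ after the last flush.*

*Proof.* Let $z$ be any vector in the product of the final intervals $L_i$. These intervals contain no queried points. For a queried point $t$, let $\tau(t)$ be the number of the flush that removes $t$ from the interval of its level. This flush may have happened before $t$ was queried.

Consider an arc of $H_z$ from $t$ on level $i$ to $t'$. Since $z_{i+1}$ always belongs to $L_{i+1}$, the point $t'$ belongs to $L_{i+1}$ whenever $f_i(t)$ does. If the query at $t$ was pending when it was made, then Claim 6.2 gives $\tau(t')\ge\tau(t)$. Otherwise $f_i(t)$ was in $L_{i+1}$ at some time after flush $\tau(t)$, and so $\tau(t')>\tau(t)$.

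It follows that all queries on a cycle of $H_z$ would have to be pending just before the same flush. This is impossible. A cycle visits every level, but each flush resets the $m-n\ge n$ levels $n+1,\dots,m$, and at most $n-1$ queries are made before the next flush.

Thus $H_z$ is acyclic. By Lemma 6.1, the output box has to contain $z$. Since $z$ was arbitrary, the claim follows. □

The total flushes divide the run into *phases*, each ending with a total flush. Define
$$\Phi=\sum_{i=1}^n\ln(1/r_{i,0}).$$

**Claim 6.4.** *Each phase increases $\Phi$ by $O(n\log d)$.*

*Proof.* Let $K_i$ be the number of queries on level $i$ during the phase, so that $\sum_iK_i\le dn$. At the start of the phase nothing is pending, and on each level all radii are equal. We use the inequality $\ln x\le\ln y+x/y$ for $x,y>0$.

For a given $h$, a flush makes at most one step of the second kind with this $h$ in each $(h+1)$-block. Such a step sacrifices at most $\beta^h$ levels. As $\beta^{h+1}\le n$, at most $2n/\beta^{h+1}$ such blocks meet $[n]$. There are $d$ values of $h$ and at most $d$ flushes, so at most $2d^2n/\beta=2n/d$ levels are sacrificed during the phase.

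A flush divides the smallest radius on level $i$ by at most $4d^2(K_i+1)$. Hence a level that is sacrificed at least once in the phase contributes at most
$$d\ln\big(4d^2(K_i+1)\big)\le d\ln(4d^4)+(K_i+1)/d$$
to the increase of $\Phi$. These levels together contribute $O(n\log d)$.

On every other level of $[n]$, the renewals contribute at most $-d\ln(1-1/d)\le\ln4$. A reset with $k$ pending queries contributes at most
$$\ln(d(k+1))\le2\ln d+(k+1)/d.$$
Outside the total flush, each reset of a level in $[n]$ removes at least $d$ pending queries. So there are at most $2n$ resets of these levels in the phase, and their values of $k$ add up to at most $dn$. The total contribution is again $O(n\log d)$. □

Initially $\Phi=n\ln(2d)$, and Claim 6.3 gives $\Phi\ge n\ln(1/\epsilon)$ at the end. If there are $P$ phases, then
$$\ln(1/\epsilon)\le C(P+1)\ln d$$
for an absolute constant $C$. Every phase except the last contains $d(n-1)$ queries. If $\ln(1/\epsilon)\ge4C\ln d$, the number of queries is therefore at least
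$$d(n-1)\,\frac{\ln(1/\epsilon)}{2C\ln d}=\Omega\Big(\frac{m\log m}{(\log\log m)^2}\log\frac1\epsilon\Big).$$
For larger $\epsilon$ the required bound is $O(m\log m)$, and it follows from Theorem 1.3. □

## 7 Arbitrary dependency digraphs

*Proof of Theorem 1.5.* (i) We may delete the vertices from which $U$ cannot be reached, because any fixed point of the remaining system extends to them by Kakutani's theorem. The vertices that cannot be reached from a cycle are evaluated once, in topological order, and are then treated as constants.

Every remaining vertex $v$ can be reached from a cycle and can reach some $u\in U$. That cycle contains $u$, so $v$ is in the strong component of $u$. No arc joins two of these components, since otherwise a cycle in one would reach a vertex of $U$ in the other. Thus we can treat each component $K$ separately.

Every cycle of $K$ contains all of $U\cap K$. Let $u_1,\dots,u_m$ be these vertices, in the order in which they appear on some cycle $C$. Call a walk of positive length a *link* if its ends are in $U$ and its inner vertices are not. A link starting at $u_i$ must end at $u_{i+1}$. Otherwise we could close it along $C$ and obtain a closed walk, and hence a cycle, that avoids $u_{i+1}$.

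Let $K_i$ be the set of inner vertices of the links starting at $u_i$. These sets cover $K\setminus U$ by strong connectivity. They are disjoint, because two links with a common inner vertex can be spliced there. Each $K_i$ induces an acyclic digraph. Moreover, the in-neighbours in $K$ of the vertices of $K_i\cup\{u_{i+1}\}$ all belong to $K_i\cup\{u_i\}$.

Let $\psi_i(t)$ be the set of values that $u_{i+1}$ can receive if we give $u_i$ the value $t$ and then choose permitted values for the vertices of $K_i$ in topological order. This set is non-empty, and $\psi_i$ has a closed graph by compactness. Furthermore, the set of partial assignments is compact and connected after each choice. Indeed, it projects onto the previous such set with intervals as fibres, and a compact set that maps continuously onto a connected set with connected fibres is connected. Hence $\psi_i(t)$ is an interval.

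One query to $\psi_i$ takes one query to each map of $K_i\cup\{u_{i+1}\}$. Every cyclically fixed vector of $\psi_1,\dots,\psi_m$ extends to a fixed point on $K$. We can now apply Theorem 1.1 or Theorem 1.2, after inserting an identity map if $m=1$.

(ii) Let $u\in U$ be reachable from a cycle $C$ that avoids it. Take a shortest path $P$ from $C$ to $u$, and let $v$ be its first vertex. Let $v$ apply the down-step at $\theta$ to its predecessor on $C$, and let $u$ apply a continuous function $h$ to its predecessor on $P$. The other vertices of $C$ and $P$ copy their predecessors, and all remaining maps are constant. Every fixed point has $x_v=\theta$ and $x_u=h(\theta)$.

First take $h=0$. For fixed coin tosses, the answers depend on $\theta$ only through one bit per query. So only countably many points can ever be queried, whatever $\theta$ is. By Fubini's theorem, there is a $\theta$ for which, with probability $1$, the algorithm stops without evaluating $h$ at $\theta$. For small enough $\eta>0$, with probability at least $9/10$ it does not evaluate $h$ within distance $\eta$ of $\theta$.

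Now replace $h$ by a continuous function that vanishes outside this neighbourhood and has $h(\theta)=1$. With the same coin tosses, the two runs agree with probability at least $9/10$. No output is correct for both systems, so the two success probabilities add up to at most $11/10<4/3$. □

Király and Pap [9, Section 6] observe that their method does not seem to extend to two agents with three services, two of them provided in the same direction. The dependency digraph of the three amounts consists of two 2-cycles with a common vertex. By Theorem 1.5, only the common vertex can be located, so their fixed-point result has no analogue for this digraph in the oracle model. This does not rule out algorithms that use the linear programs of the agents explicitly.

## 8 Open questions

For $\epsilon\le1/m$, the deterministic query complexity is determined up to a factor of $O((\log\log m)^2)$, and it would be interesting to close this gap. For constant $\epsilon$ the gap is wider: we know only the bounds $\Omega(m\log m)$ and $O(m\log^2m)$.

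Our algorithms, like that of [9], pass the answer of one map to the next without rounding. For piecewise linear maps of bit size $M$, the numbers on a long trail may have about $mM$ bits. How many bits must the agents of a ring exchange in order to locate an equilibrium?
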